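# ATTRACTING SADDLE POINTS FOR DERIVATIVE-FREE CUBIC REGULARIZATION ON FIXED SAMPLING PATTERNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Huang's derivative-free cubic regularization method for $n\ge 6$ nonlinear equations when the sampling set is a scaled translate of a fixed pattern and its radius is reduced by a fixed factor. Suppose that the resulting gradient formula is not exact for quadratics, which is always the case with at most $2n$ points. For all parameter values, we construct a quadratic system on which the method converges to a nondegenerate saddle point from an open set, although the least-squares objective has bounded level sets and every stationary point is a nonsingular root or a strict saddle. The attraction holds for every admissible update of the regularization weight and survives small $C^2$ perturbations. With central differences, which use $2n+1$ points, every run from the same set escapes the saddle. For a backtracking Levenberg–Marquardt variant with generic initial weight, exactness is necessary and sufficient for almost-everywhere convergence to a root on all such quadratic systems.

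**Keywords.** Adaptive cubic regularization; Derivative-free method; Lower bound; Polynomial interpolation; Strict saddle point.

## 1. INTRODUCTION

This paper concerns the system
$$F(x)=0,\tag{1.1}$$
where $F=(f_1,\dots,f_n)^\top:\mathbb R^n\to\mathbb R^n$ is smooth and only its values can be computed. An established approach interpolates each $f_i$ on a small sampling set and takes safeguarded Gauss–Newton steps for $\Phi=\frac12\|F\|^2$. In [2], Zhang, Conn and Scheinberg did this in a trust region, using between $n+1$ and $(n+1)(n+2)/2$ points. Cartis and Roberts [3] developed a version with $n+1$ points. Huang [1] replaced the trust region by the adaptive cubic regularization of [4], and controlled the sampling radius by a test that goes back to [5]. The main results of [1], for every sample size in this range, are that $\nabla\Phi(x_k)\to0$ and that convergence near a nonsingular root is quadratic.

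These results leave open whether a root is approached at all. A local method cannot be expected to avoid local minimizers with nonzero residual, but it might be expected to avoid strict saddle points. The second-order guarantees of [4, 6] need accurate model Hessians. For almost every starting point, however, much less is often enough. Lee et al. [7] proved this for gradient descent, and Muşat and Boumal [8] did so for a stabilized backtracking rule.

The closest work to ours is that of Flokas, Vlatakis-Gkaragkounis and Piliouras [9]. They proved that gradient descent with forward differences almost always avoids strict saddles if the step size is small and the difference parameter decreases on a prescribed geometric schedule. They asked whether similar guarantees hold for other derivative-free methods, such as trust-region methods with linear models. In the negative direction, convergence to saddles has been attributed to constraints [10] and to poor model Hessians [11]. We know of no earlier example in which the interpolation error makes a saddle attracting.

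Our aim is to show that this happens for the method of [1]. We take $n\ge6$, a fixed sampling pattern, and radius reductions by a fixed factor.

- If the gradient formula is not exact for quadratics, then for all parameter values a nondegenerate saddle can attract an open set, however the weights are updated (Theorem 4.3). The system is quadratic and has no spurious local minimizers. The saddle can have any index from $1$ to $n-5$, and the relative error of the model gradient can be arbitrarily small.
- Consequently, an almost-everywhere guarantee requires at least $2n+1$ points, and at least $(n+1)(n+2)/2$ points for a generic pattern (Corollary 4.4). These are the two sizes compared numerically in [1].
- Exact formulas escape from our examples (Proposition 5.1). For quadratic regularization with backtracking and a generic initial weight, the bound $2n+1$ is sharp on the class of quadratic systems that we consider (Theorem 5.2).

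The mechanism is the following. Near a stationary point with nonzero residual, the error of the model gradient is almost a fixed vector times the radius. The radius test decides how long each such error acts, and its decision depends on the unstable components of the iterate. It is therefore a feedback, which the prescribed schedule of [9] is not. We design the system so that this feedback is restoring. The design borrows pole assignment from linear control [12], and the shrinking radius resembles the zooming quantizer of Brockett and Liberzon [13].

Section 2 states the algorithm. Section 3 constructs the systems, and Section 4 proves convergence to the saddle point. Section 5 compares exact and inexact sampling rules.

Throughout, $\|\cdot\|$ is the Euclidean norm or the operator norm that it induces, $e_i$ is a coordinate vector, and $\nabla F$ is the Jacobian of $F$.

## 2. PRELIMINARIES

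We associate with (1.1) the objective
$$\Phi(x)=\tfrac12\|F(x)\|^2.\tag{2.1}$$
The *index* of a stationary point is the number of negative eigenvalues of $\nabla^2\Phi$ there. A *strict saddle* is a stationary point of positive index. We call $F$ *benign* if the level sets of $\Phi$ are bounded and every stationary point is either a root with nonsingular Jacobian or a strict saddle.

A *sampling rule* consists of a pattern $\{0,u^1,\dots,u^{N_p-1}\}$ in the unit ball and vectors $c^j\in\mathbb R^n$ with $\sum_jc^j(u^j)^\top=I$. At a point $x$ and radius $\Delta$, it replaces $\nabla f(x)$ by
$$\frac1\Delta\sum_j\big(f(x+\Delta u^j)-f(x)\big)c^j.\tag{2.2}$$
Linear, minimum Frobenius norm and full quadratic interpolation on a fixed poised pattern all give model gradients of this form. If $f$ is quadratic with Hessian $S$, then (2.2) equals
$$\nabla f(x)+\Delta\,\mathcal L(S),\qquad \mathcal L(S)=\frac12\sum_j\big((u^j)^\top Su^j\big)c^j.\tag{2.3}$$
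We call the rule *exact* if $\mathcal L=0$. Central differences are exact, and forward differences are not.

Let $J$ be the matrix whose rows are the approximations (2.2) for $f_1,\dots,f_n$, and put $g=J^\top F(x)$. For a fixed $p\ge2$, the local model is
$$\phi(s)=\Phi(x)+g^\top s+\frac12\|Js\|^2+\frac\sigma p\|s\|^p.\tag{2.4}$$
The method of [1] has $p=3$, while $p=2$ gives a Levenberg–Marquardt method.

**Algorithm A.**

**Step 0.** The data are $x_0$, $\sigma_0>0$, $\Delta_0\in(0,1]$, $\beta,\kappa_\Delta>0$, $\varepsilon,\kappa_\theta,\gamma_3\in(0,1)$, $0<\eta_1\le\eta_2<1$ and $1<\gamma_1<\gamma_2$. Start with $k=0$.

**Step 1.** Form $J$, $g$ and $\phi$ from $(x_k,\Delta_k,\sigma_k)$.

**Step 2.** If $\|g\|\le\varepsilon$ and $\Delta_k>\beta\|g\|$, replace $\Delta_k$ by $\gamma_3\Delta_k$ and return to Step 1.

**Step 3.** Take any $s_k$ such that
$$\phi(s_k)\le\min_{t\ge0}\phi(-tg),\qquad \|\nabla\phi(s_k)\|\le\kappa_\theta\min\{1,\|s_k\|\}\|g\|.\tag{2.5}$$

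**Step 4.** If $\Delta_k>\kappa_\Delta\min\{\|s_k\|,\|g\|\}$, replace $\Delta_k$ by $\gamma_3\Delta_k$ and return to Step 1.

**Step 5.** Let $\rho_k=[\Phi(x_k)-\Phi(x_k+s_k)]/[\phi(0)-\phi(s_k)]$. If $\rho_k\ge\eta_1$, accept the step and put $x_{k+1}=x_k+s_k$. Otherwise put $x_{k+1}=x_k$. Take any
$$\sigma_{k+1}\in\begin{cases}(0,\sigma_k],&\rho_k>\eta_2,\\ [\sigma_k,\gamma_1\sigma_k],&\eta_1\le\rho_k\le\eta_2,\\ [\gamma_1\sigma_k,\gamma_2\sigma_k],&\rho_k<\eta_1.\end{cases}\tag{2.6}$$

**Step 6.** Put $\Delta_{k+1}=\Delta_k$, increase $k$ by one, and return to Step 1.

For $p=3$ and an interpolation rule, this is the algorithm of [1] under its Assumption 3.9, with two implementation choices. The sampling sets are copies of one pattern, so they are uniformly poised. Step 2, for which [1] refers to [6], is carried out by geometric reduction of the radius as in [6], with factor $\gamma_3$.

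A *run* is any sequence that Algorithm A can generate. In particular, the choices in (2.5) and (2.6) may depend on the history, or even on $F$. If the radius is reduced infinitely often within one iteration, then $x_k$ is stationary, and we regard the run as constant from then on. We write
$$\gamma=\gamma_3,\qquad \kappa=\min\{\beta,\kappa_\Delta\},\qquad d=n-1.$$

## 3. MODEL PROPERTIES AND THE CONSTRUCTION

We first record how many points exactness requires.

**Lemma 3.1.** *An exact rule has $N_p\ge2n+1$. If $N_p<(n+1)(n+2)/2$, then almost every pattern carries no exact rule.*

*Proof.* The matrix with columns $c^j$ has rank $n$, and the $u^j$ span $\mathbb R^n$. Exactness says that each row of this matrix is a linear relation among the matrices $u^j(u^j)^\top$. Hence $N_p-1\ge n+r$, where $r$ is the dimension of their span. Independent vectors give independent matrices, so $r\ge n$. Rank-one matrices span the symmetric matrices, so $r=\min\{N_p-1,n(n+1)/2\}$ outside a proper algebraic set of patterns. Both claims follow. □

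Our examples are linear changes of variables in the system
$$\widehat F(z,y)=\Big(z_1(1+y),\ z_2(1+2y),\ \dots,\ z_d(1+dy),\ 1+\frac{y^2}2-\frac12\sum_{i=1}^da_iz_i^2\Big)^\top,\tag{3.1}$$
where $(z,y)\in\mathbb R^d\times\mathbb R$.

**Lemma 3.2.** *If $0<a_i<4$ for all $i$, and some $a_i>1$, then $\widehat F$ is benign. The origin is stationary, with Hessian $\operatorname{diag}(1-a_1,\dots,1-a_d,1)$.*

*Proof.* The homogeneous quadratic part of $\widehat F$ vanishes only at zero, so the level sets are bounded. Write $f$ for the last component and $r_i=1+iy$. At a root, exactly one $z_i$ is nonzero and $y=-1/i$. The Jacobian determinant there is $\pm ia_iz_i^2\prod_{j\ne i}r_j\ne0$.

The stationarity equations are
$$z_i(r_i^2-a_if)=0,\qquad \sum_i iz_i^2r_i+fy=0.$$
If $f=0$, they give a root. If $z=0$, they give the origin, whose Hessian is as stated.

In the remaining case, $I=\{i:z_i\ne0\}$ is nonempty and $r_i^2=a_if>0$ on $I$. The numbers $k_i=i/r_i$, $i\in I$, are distinct because $1/k_i=1/i+y$. For $i,j\in I$, the Hessian $H$ has entries
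$$H_{ij}=a_ia_jz_iz_j,\qquad H_{in}=a_iz_i(2fk_i-y),\qquad H_{nn}=\sum_i i^2z_i^2+y^2+f.$$
Suppose that $H\succeq0$. For distinct $i,j\in I$, the vector $v=e_i/(a_iz_i)-e_j/(a_jz_j)$ satisfies $v^\top Hv=0$. Then $Hv=0$, which gives the contradiction $k_i=k_j$. Thus $I=\{i\}$, and stationarity gives $i^2z_i^2=-fyk_i$, so $yk_i<0$. But now
$$\frac{H_{ii}H_{nn}-H_{in}^2}{a_i^2z_i^2}=f\Big(1-\frac{4i^2}{a_i}+3yk_i\Big)<0,$$
again a contradiction. □

In suitable coordinates, the model gradient divided by the radius will follow a flow $\dot G=-DG$. The radius will be reduced when a seminorm $\|WG\|$ falls to $1$. This sends $G$ to $b+(G-b)/\gamma$, where $b$ represents the interpolation error. The next lemma gives this process a stable cycle even though $D$ is indefinite.

**Lemma 3.3.** *Let $\Gamma>0$ and $1\le m\le d-4$. There are a nonsingular diagonal matrix $D=\operatorname{diag}(\mu_i)$ with exactly $m$ negative entries, nonzero vectors $G^0,b\in\mathbb R^d$, and a symmetric matrix $W\succeq0$ with kernel $\mathbb Rb$, such that $G^t=e^{-tD}G^0$ and $\bar b=b/\|b\|$ have the following properties.*

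*(a) $G^0=b+(G^1-b)/\gamma$.*

*(b) $-\bar b^\top G^t>\Gamma\|b\|$ for $0\le t\le1$.*

*(c) $\|WG^t\|>1$ for $0\le t<1$. At $t=1$, this function has value $1$ and derivative $-1$.*

*(d) For $G$ near $G^0$, let $t(G)$ be the solution near $1$ of $\|We^{-tD}G\|=1$, and put*
$$\mathcal P(G)=b+\big(e^{-t(G)D}G-b\big)/\gamma.$$
*Then $\mathcal P(G^0)=G^0$, and $\mathcal P'(G^0)$ has spectral radius less than $1$.*

*Proof.* Choose $\mu$ with $1<\gamma e^\mu<1+(1-\gamma)/\Gamma$. For a large $L$, put
$$D=\operatorname{diag}(-1,\dots,-m,\ L,2L,3L,\ \mu,\dots,\mu),\qquad E_i=e^{-\mu_i}.$$
Define $\zeta_1,\dots,\zeta_m$ by the partial fraction expansion
$$\sum_{i=1}^m\frac{\mu_i\zeta_i}{\lambda-E_i}=\frac{\lambda^{m-1}}{\prod_{i=1}^m(\lambda-E_i)}.\tag{3.2}$$
In particular, $\sum_{i\le m}\mu_i\zeta_i=1$. Set $\zeta_i=0$ for $i\ge m+4$, and
$$(\zeta_{m+1},\zeta_{m+2},\zeta_{m+3})=\Big(1-\sum_{i\le m}\zeta_i\Big)(2,-1,0)+A(1,-2,1).$$
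The first two of the identities
$$\sum_i\zeta_i=1,\qquad\sum_i\mu_i\zeta_i=1,\qquad\sum_i\zeta_ie^{\mu_i}=1/\gamma\tag{3.3}$$
hold for every $A$, and we choose $A$ to satisfy the third. Its coefficient there is $e^L(e^L-1)^2$, so $A=O(e^{-L})$.

Consider the monic polynomial
$$\chi(\lambda)=\lambda\prod_{i=1}^d(\lambda-E_i)\sum_{i=1}^d\frac{\mu_i\zeta_i}{\lambda-E_i}.$$
The three numbers $\mu_i\zeta_i$ with $m<i\le m+3$ are $O(L)$ and sum to zero. For fixed nonreal $\lambda$, their terms therefore contribute $O(Le^{-L})$ to the sum. By (3.2),
$$\chi(\lambda)\to\lambda^{m+3}(\lambda-e^{-\mu})^{d-m-3}\qquad(L\to\infty).$$
Since $e^{-\mu}<\gamma$, we can fix $L$ so that all roots of $\chi$ have modulus less than $\gamma$.

Next put
$$G^1=(c,\dots,c,1)^\top,\qquad G^0=e^DG^1,\qquad b=\frac{G^1-\gamma G^0}{1-\gamma}.$$
This gives (a). When $c=0$, we have $\bar b=-e_d$, $\|b\|<1/\Gamma$ and $-\bar b^\top G^t\ge1$ on $[0,1]$. Hence (b) holds for a small $c>0$, which we fix.

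Let $w_i=\zeta_i/G^1_i$. By (3.3),
$$w^\top G^1=w^\top DG^1=1,\qquad w^\top G^0=1/\gamma,\qquad w^\top b=0.$$
Let $\Pi$ be the orthogonal projector onto $\{G^0,G^1\}^\perp$, and set $W=(ww^\top+K\Pi)^{1/2}$ with $K>0$. The kernel of $W$ is $\mathbb Rb$. Moreover $\|WG^1\|=1$, and the gradient of $\|W\cdot\|$ at $G^1$ is $w$. This proves the assertions of (c) at $t=1$.

We have $w^\top G^t>1$ for $t$ near $0$ and for $t<1$ near $1$. Also $\Pi G^t\ne0$ for $0<t<1$. Otherwise the strictly concave function $x^{1-t}$ would agree with an affine function at all the points $e^{\mu_i}$, of which at least three are distinct. By compactness, (c) holds for large $K$.

Finally, with $E=e^{-D}$, implicit differentiation gives $\gamma\mathcal P'(G^0)=E-DG^1w^\top E$. The characteristic polynomial of this matrix is
$$\prod_i(\lambda-E_i)\Big(1+\sum_i\frac{\mu_i\zeta_iE_i}{\lambda-E_i}\Big)=\chi(\lambda),$$
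which proves (d). □

Now fix a rule that is not exact. If $\mathcal L$ has the form $\mathcal L(S)=Sa$ for a vector $a$, put $\Gamma=1/(\kappa_\Delta\|a\|)$. Otherwise put $\Gamma=1$. Take $D,b,W$ from Lemma 3.3. For a small $\delta>0$, a number $\alpha>0$ and an orthogonal matrix $Q$, define
$$M=\operatorname{diag}\big(W+\delta\bar b\bar b^\top,\ \delta^{3/2}\big),\qquad T=\alpha MQ^\top,\qquad F_\delta(x)=\widehat F(Tx),\tag{3.4}$$
with $a_i=1-\delta\mu_i$ in (3.1). By Lemma 3.2, $F_\delta$ is benign, and the origin is a nondegenerate saddle of index $m$. We have $F_\delta(0)=e_n$, and the last component of $F_\delta$ has Hessian
$$S_\delta=T^\top\widehat ST,\qquad \widehat S=\operatorname{diag}(\delta D-I,1).$$
It remains to orient and scale the system so that the given rule produces the error $b$.

**Lemma 3.4.** *There are $Q$ and $\alpha=\alpha(\delta)$ such that, for all small $\delta$,*
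$$\kappa\alpha T^{-\top}\mathcal L(S_\delta)=(b,0)+O(\sqrt\delta),\qquad \kappa\alpha^2\delta\le\kappa_\Delta\Gamma\|b\|.\tag{3.5}$$

*Proof.* The vector on the left equals
$$\kappa\alpha^2M^{-1}Q^\top\mathcal L(QM\widehat SMQ^\top).\tag{3.6}$$
If $\mathcal L(S)=Sa$, choose $Q^\top a=-\|a\|(\bar b,0)$ and $\kappa\alpha^2\delta=\|b\|/\|a\|$. Then (3.6) equals $((I-\delta D)b,0)$, and (3.5) follows.

Suppose that $\mathcal L$ is not of this form. The matrix $W_0=\operatorname{diag}(W^2,0)$ has positive eigenvalues $\lambda_1,\dots,\lambda_{n-2}$, and its kernel is spanned by $(\bar b,0)$ and $e_n$. We claim that, for some $Q$, the vector $Q^\top\mathcal L(QW_0Q^\top)$ is not orthogonal to this kernel. If the claim fails, then
$$\sum_{i=1}^{n-2}\lambda_i\,q_n^\top\mathcal L(q_iq_i^\top)=0$$
for every orthonormal basis $q_1,\dots,q_n$. Exchanging $q_i$ with $q_{n-1}$ shows that the numbers $q_n^\top\mathcal L(q_iq_i^\top)$, $i<n$, are equal, and hence zero. Thus $\mathcal L(xx^\top)$ is parallel to $x$ for every $x$. The polynomial identities $x_1\mathcal L(xx^\top)_j=x_j\mathcal L(xx^\top)_1$ then give $\mathcal L(xx^\top)=xx^\top a$ for some $a$. By linearity $\mathcal L(S)=Sa$, a contradiction.

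Multiplying $Q$ on the right by a rotation of the kernel leaves $QW_0Q^\top$ unchanged. We can therefore arrange that
$$-Q^\top\mathcal L(QW_0Q^\top)=(\ell,0),\qquad \bar b^\top\ell>0.$$
Since $M\widehat SM=-W_0+O(\delta)$, the vector (3.6) is
$$\kappa\alpha^2\big[\delta^{-1}(\bar b^\top\ell)(\bar b,0)+O(\delta^{-1/2})\big].$$
The choice $\kappa\alpha^2=\delta\|b\|/(\bar b^\top\ell)$ gives (3.5). □

## 4. LOCAL CONVERGENCE TO THE SADDLE POINT

We use two small parameters. First $\delta$ is chosen, and then $\omega>0$ is chosen depending on $\delta$. Constants in $O(\cdot)$ are independent of both and of the run. A quantity that tends uniformly to zero with $\omega$, for fixed $\delta$, may thus be written as $O(\delta)$.

Let $F$ be any $C^2$ map such that $F-F_\delta$ and its first two derivatives are bounded by $\omega$ on $\mathbb R^n$. By the implicit function theorem, $\Phi$ has a nondegenerate stationary point $x_*$ of index $m$, which tends to $0$ with $\omega$.

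Given $x$ and $\Delta$, put $\tau=\Delta/(\kappa\alpha)$. Define the *state* $(G,h)\in\mathbb R^d\times\mathbb R$, the scaled step $\xi$ and the scaled weight $\hat\sigma$ by
$$(G-b,h)=\frac1\tau\operatorname{diag}(\delta D,1)T(x-x_*),\qquad \xi=(U,v)=\frac{Ts}\tau,\qquad \hat\sigma=\frac{\sigma\tau^{p-2}}{(\alpha\delta^{3/2})^p}.\tag{4.1}$$
Then $\sigma\|s\|^p=\tau^2\hat\sigma\|\xi\|_Z^p$, where
$$\|\xi\|_Z^2=U^\top ZU+v^2,\qquad 0\prec Z=\delta^3(W+\delta\bar b\bar b^\top)^{-2}\preceq\delta I.$$

**Lemma 4.1.** *If the state lies in a fixed bounded set and $\Delta\le\omega$, then*
$$\tau^{-1}T^{-\top}g=(G,h)+O(\sqrt\delta),\tag{4.2}$$
$$\kappa\|g\|/\Delta=\|WG\|+O(\sqrt\delta),\qquad \|g-\nabla\Phi(x)\|=O(\sqrt\delta)\Delta,\tag{4.3}$$
$$T^{-\top}J^\top JT^{-1}=\operatorname{diag}(I,0)+O(\delta).\tag{4.4}$$
*At the same $x$, (4.2) and (4.3) also hold for every larger radius up to $1$, with the corresponding state.*

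*Proof.* For fixed $\delta$, the distance $\|x-x_*\|$ is at most a constant times $\Delta$, so $x\to0$ with $\omega$. The Hessian of $\Phi$ between $x_*$ and $x$ tends to $T^\top\operatorname{diag}(\delta D,1)T$. Hence
$$\tau^{-1}T^{-\top}\nabla\Phi(x)=(G-b,h)+O(\delta),\tag{4.5}$$
and increasing the radius only decreases this error.

On the components of $F-F_\delta$, the error of (2.2) is $O(\omega\Delta)$. Together with (2.3) and $F(x)\to e_n$, this shows that $(g-\nabla\Phi(x))/\Delta\to\mathcal L(S_\delta)$, uniformly in the radius. Lemma 3.4 gives
$$\tau^{-1}T^{-\top}(g-\nabla\Phi(x))=(b,0)+O(\sqrt\delta),$$
and (4.2) follows. For (4.3), use $\tau T^\top=(\Delta/\kappa)QM$ and $Wb=0$. Finally, $JT^{-1}\to\nabla\widehat F(0)=\operatorname{diag}(I,0)$ when $\Delta\le\omega\to0$, which proves (4.4). □

The next lemma controls one iteration. It assumes no lower bound on the weight, since (2.6) provides none.

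**Lemma 4.2.** *Let $\mathcal K\subset\mathbb R^d$ be a compact set on which $-\bar b^\top G>\Gamma\|b\|$. There are constants $\sigma_*,h_*\ge1$ with the following property for small $\delta$ and $\omega$. Suppose that*
$$G\in\mathcal K,\qquad |h|\le h_*/\gamma,\qquad \hat\sigma\le\gamma_2\sigma_*,\qquad\Delta\le\omega,\tag{4.6}$$
*and let $s$ satisfy (2.5), with ratio $\rho$.*

*(i) We have $\Delta\le\kappa_\Delta\|s\|$.*

*(ii) If $\hat\sigma\ge\sigma_*$, then $\rho>1$.*

*(iii) If $\rho\ge\eta_1$, then the state $(G_+,h_+)$ of $(x+s,\Delta)$ satisfies*
$$G_+=G-\delta DG+O(\delta^{3/2}),\qquad h_+^2\le\max\{h^2-1,h_*^2\}.$$

*Proof.* Let $c_0=\min_{\mathcal K}\|G\|^2>0$ and $C_0=\max_{\mathcal K}(G-b)^\top G$. Choose $\sigma_*\ge1$ so that
$$\frac{\sigma_*}p|v|^p-\frac12v^2\ge-\frac{c_0}4\qquad\text{for all }v\in\mathbb R.$$
Then choose $h_*$ with $h_*^2\ge h_1^2+2C_0+1$, where
$$h_1=1+(\gamma_2\sigma_*)^{1/p}\big((2C_0+2)/\eta_1\big)^{1-1/p}.$$

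By (2.5) and $\|g\|=O(\Delta)$,
$$\|\tau^{-1}T^{-\top}\nabla\phi(s)\|\le\|T^{-1}\|^2\|g\|\|\xi\|\le\delta\|\xi\|.$$
With $\lambda=\hat\sigma\|\xi\|_Z^{p-2}$, Lemma 4.1 therefore gives
$$\big((I+\lambda Z)U,\ \lambda v\big)=-(G,h)+O(\sqrt\delta)(1+\|\xi\|).\tag{4.7}$$
Since $\|(I+\lambda Z)^{-1}\|\le1$, the first block implies $\|\xi\|=O(1+|v|)$. We show that $\xi=O(1)$ in each of three cases.

*Case 1: $\kappa_\Delta\|s\|<\Delta$.* By (3.5),
$$\|s\|=\frac{\Delta}{\kappa\alpha^2\delta}\|\delta M^{-1}\xi\|\ge\frac{\Delta\max\{|\bar b^\top U|,|v|\}}{\kappa_\Delta\Gamma\|b\|}.\tag{4.8}$$
Thus $|v|<\Gamma\|b\|$.

*Case 2: $\hat\sigma\ge1$.* If $|v|\ge1$, then $\lambda\ge1$, and (4.7) gives $|v|\le|h|+O(\sqrt\delta)|v|$.

*Case 3: $\rho\ge\eta_1$.* We first show that $s\to0$ uniformly as $\omega\to0$, for fixed $\delta$. The steps are bounded, because $\Phi(x+s)\le\Phi(x)$ and $\|F_\delta\|$ is coercive. Let $\bar s$ be any limit of such steps. From $\phi(s)\le\phi(0)$ we get $\frac12\|Js\|^2\le-g^\top s\to0$, so $T\bar s=(0,y)$ for some $y$. Then $1+y^2/2=\|F_\delta(\bar s)\|\le1$, and hence $\bar s=0$.

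Taylor's theorem and (4.5) now give the scaled actual reduction
$$\mathcal A:=\frac{\Phi(x)-\Phi(x+s)}{\tau^2}=-(G-b)^\top U-hv-\frac{v^2}2+O(\delta)(1+\|\xi\|^2).\tag{4.9}$$
As $\mathcal A\ge0$ and $\|\xi\|=O(1+|v|)$, we conclude that $v=O(1)$.

In all three cases, $\xi$ and $\lambda$ are therefore bounded. In particular $s\to0$ with $\omega$, so (4.9) is valid in each case. The map $x\mapsto\|x\|^{p-2}x$ is locally Lipschitz, and $Z^{1/2}U=O(\sqrt\delta)$. Thus (4.7) becomes
$$U=-G+O(\sqrt\delta),\qquad h=-\hat\sigma|v|^{p-2}v+O(\sqrt\delta).\tag{4.10}$$
The scaled predicted reduction is then
$$\mathcal B:=\frac{\phi(0)-\phi(s)}{\tau^2}=\frac12\|G\|^2+\Big(1-\frac1p\Big)\hat\sigma|v|^p+O(\sqrt\delta)>\frac12\hat\sigma|v|^p.\tag{4.11}$$

In Case 1, (4.10) and the compactness of $\mathcal K$ give $|\bar b^\top U|>\Gamma\|b\|$, which contradicts (4.8). This proves (i).

If $\hat\sigma\ge\sigma_*$, then (4.9)–(4.11) and $b^\top G\le0$ give
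$$\mathcal A-\mathcal B\ge\frac12\|G\|^2+\frac{\hat\sigma}p|v|^p-\frac{v^2}2-O(\sqrt\delta)\ge\frac{c_0}4-O(\sqrt\delta)>0.$$
This proves (ii).

For (iii), definition (4.1) gives $G_+=G+\delta DU$ and $h_+=h+v$. The estimate for $G_+$ follows from (4.10). Moreover,
$$\mathcal A=(G-b)^\top G+\tfrac12(h^2-h_+^2)+O(\sqrt\delta),$$
so $\mathcal A\ge\eta_1\mathcal B$ implies
$$h_+^2\le h^2+2C_0+1-\eta_1\hat\sigma|v|^p.$$
If $\eta_1\hat\sigma|v|^p\ge2C_0+2$, then $h_+^2\le h^2-1$. Otherwise (4.10) gives $|h|\le1+\hat\sigma^{1/p}(\hat\sigma|v|^p)^{1-1/p}\le h_1$, and so $h_+^2\le h_*^2$. □

We can now prove the main result.

**Theorem 4.3.** *Let $n\ge6$, $1\le m\le n-5$, $p\ge2$ and $\vartheta>0$. Fix a sampling rule that is not exact, and fix the data of Step 0 other than $x_0$ and $\sigma_0$. There are a benign quadratic system, a nondegenerate saddle $x_*$ of index $m$, and $\bar\sigma\in(0,\infty]$, with $\bar\sigma=\infty$ if $p>2$, such that the following holds.*

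*For every $\sigma_0<\bar\sigma$, there is an open set $\Omega$, of positive lower density at $x_*$, from which every run of Algorithm A converges to $x_*$. Whenever such a run reaches Step 5,*
$$\|g-\nabla\Phi(x_k)\|\le\vartheta\|g\|.\tag{4.12}$$
*These statements about the runs remain true, with a nearby saddle, for every sufficiently small perturbation of the system in the $C^2(\mathbb R^n)$ norm.*

*Proof.* By Lemma 3.3, we can choose $t_1>1$ close to $1$ and a compact neighborhood $\mathcal K$ of $\{G^t:0\le t\le t_1\}$ on which $-\bar b^\top G>\Gamma\|b\|$. In a suitable norm, $\mathcal P$ is a contraction near $G^0$. A small open ball $\mathcal V$ about $G^0$ in this norm therefore satisfies $\mathcal P(\overline{\mathcal V})\subset\mathcal V$. We may also assume that, for $G\in\overline{\mathcal V}$ and $0\le t\le t_1$:

- $e^{-tD}G$ lies in the interior of $\mathcal K$;
- $1/2<t(G)<t_1$;
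- $\|We^{-tD}G\|-1$ has the sign of $t(G)-t$.

Take $\sigma_*,h_*$ from Lemma 4.2. Say that a run is *in position* if it enters Step 1 with (4.6) and $G\in\mathcal V$.

*A run in position is again in position after its next radius reduction.* As long as (4.6) holds, we have $\|g\|=O(\omega)$, so $\|g\|\le\varepsilon$. By Lemma 4.2(i), the radius is then reduced exactly when $\kappa\|g\|<\Delta$. By Lemma 4.2(ii), the weight can increase only when $\hat\sigma<\sigma_*$. Hence $\hat\sigma\le\gamma_2\sigma_*$ is preserved, and only finitely many consecutive steps can be rejected.

Let $(G_j,h_j)$ be the state after $j$ accepted steps at the current radius, starting from $(G,h)$. Lemma 4.2(iii) and the discrete Gronwall inequality give, inductively for $j\delta\le t_1$,
$$G_j=e^{-j\delta D}G+O(\sqrt\delta)\in\mathcal K,\qquad h_j^2\le\max\{h_*^2/\gamma^2-j,\ h_*^2\}.\tag{4.13}$$
Thus (4.6) continues to hold. By (4.3), the sign condition and compactness, the radius is first reduced after $j$ accepted steps with $j\delta=t(G)+o(1)$ as $\delta\to0$, uniformly in $G$ and in the run. For small $\delta$, this $j$ exceeds $h_*^2/\gamma^2$, so $|h_j|\le h_*$.

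The reduction replaces $(G_j,h_j,\hat\sigma)$ by
$$\big(b+(G_j-b)/\gamma,\ \ h_j/\gamma,\ \ \gamma^{p-2}\hat\sigma\big).$$
The first entry is $\mathcal P(G)+o(1)$, which lies in $\mathcal V$ for small $\delta$. The run is therefore in position again.

It follows that a run in position has bounded states forever, while $\Delta_k\to0$. By (4.1), $x_k\to x_*$. At Step 5 we have $\Delta_k\le\kappa\|g\|$, so (4.3) gives (4.12) for small $\delta$.

*An open set of starting points leads into position.* We have $\|WG^0\|=1/\gamma$. By homogeneity, there is a nonempty open set $\mathcal V'$ whose closure lies in $\{G\in\mathcal V:\|WG\|<1/\gamma\}$. For $\Delta'=\gamma^l\Delta_0\le\omega$, let $\Omega_l$ be the set of $x$ such that the state of $(x,\Delta')$ lies in $\mathcal V'\times(-h_*,h_*)$.

Let $x_0\in\Omega_l$, with state $(G,h)$ at radius $\Delta'$. At radius $\Delta=\gamma^{-i}\Delta'$, where $1\le i\le l$, its state is $(b+\gamma^i(G-b),\gamma^ih)$. Since $Wb=0$, Lemma 4.1 gives
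$$\kappa\|g\|/\Delta=\gamma^i\|WG\|+O(\sqrt\delta)<1,\qquad \|g\|=O(\Delta'+\sqrt\delta)\le\varepsilon.$$
Hence the radius is reduced to $\Delta'$ before Step 5 is first reached. The run is then in position provided that $\hat\sigma\le1$. If $p>2$, this holds for any $\sigma_0$ once $l$ is large. If $p=2$, it holds for $\sigma_0<\bar\sigma:=\alpha^2\delta^3$.

Let $\Omega$ be the union of the $\Omega_l$ over all sufficiently large $l$. These sets are nonempty, bounded and open, and $\Omega_{l+1}-x_*=\gamma(\Omega_l-x_*)$. Therefore $\Omega$ has positive lower density at $x_*$. The argument applies to $F_\delta$ and to every $F$ allowed at the start of this section. □

**Corollary 4.4.** *Let $p=3$ and $n\ge6$. Take any sampling rule with $N_p\le2n$, or any rule on almost any pattern with $N_p<(n+1)(n+2)/2$. For all parameter values, there are a benign quadratic system and a nonempty open set of starting points from which every run satisfies $\|F(x_k)\|\to1$.*

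*Proof.* Combine Lemma 3.1 and Theorem 4.3, and recall that $\|F_\delta(0)\|=1$. □

These systems are smooth, have bounded level sets and have nonsingular roots. For the interpolation rules named in Section 2, their model Hessians are constant. Thus the stationarity conclusion of [1, Corollary 3.15] cannot be strengthened to second-order stationarity for almost every starting point. Likewise, the local analysis in [1, Section 4] needs convergence to a root as a hypothesis, even for benign systems and random starting points.

## 5. COMPARISON OF SAMPLING RULES

We first confirm that the attraction is caused by the interpolation error.

**Proposition 5.1.** *The quadratic system and the set $\Omega$ in Theorem 4.3 can be chosen so that, if the sampling rule is replaced by an exact one, no run from $\Omega$ has $x_*$ as a limit point.*

*Proof.* Here $F=F_\delta$ and $x_*=0$. An exact rule gives $J=\nabla F$ at every radius. If $g\ne0$, then (2.5) bounds $\|s\|$ away from zero, so the radius reductions terminate and have no effect on the admissible steps.

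For $x_0\in\Omega_l$, use the variables (4.1) with $\Delta$ frozen at $\Delta'$ and with $b$ replaced by $0$ in the definition of the state. The matrices $M$ and $T$ are unchanged. The initial $G$ then lies in $\mathcal V-b$. The first coordinate of $G^0-b=(G^0-G^1)/(1-\gamma)$ is nonzero, and $\mu_1<0$. If $\mathcal V$ is small, there is consequently a $t_2>0$, independent of $\delta$, such that
$$G^\top D^{-1}e^{-2t_2D}G<-1\qquad\text{for all }G\in\overline{\mathcal V}-b.$$

Take a compact neighborhood of the arcs $e^{-tD}G$, $0\le t\le t_2+1$, that excludes $0$. The proofs of Lemma 4.2(ii) and (iii) used only $0\notin\mathcal K$ and $b^\top G\le0$. They therefore apply to this neighborhood with $b=0$, and we may take the new constants no smaller than $\sigma_*$ and $h_*$.

As in (4.13), after $j=\lceil t_2/\delta\rceil$ accepted steps we have $G_j=e^{-t_2D}G+O(\sqrt\delta)$ and $h_j=O(1)$. At that iterate,
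$$\frac{2(\Phi(x)-\Phi(0))}{\tau^2}=\frac1\delta G_j^\top D^{-1}G_j+h_j^2+O(\delta)<0$$
for small $\delta$. Since $\Phi(x_k)$ is nonincreasing, $0$ is not a limit point. □

For quadratic regularization, exactness gives a complete characterization on benign quadratic systems. The sufficiency argument follows the approach of [7, 8].

**Theorem 5.2.** *Let $n\ge6$ and $p=2$. In Algorithm A, let $s_k$ minimize $\phi$, let $\sigma_{k+1}=\gamma_1\sigma_k$ after a rejected step, and let $\sigma_{k+1}=\sigma_k$ otherwise. The following are equivalent.*

*(a) The sampling rule is exact.*

*(b) For every benign quadratic system and every $\sigma_0$ outside a countable set depending on the system, the iterates converge to a root for almost every $x_0$.*

*The smallest number of points in a rule satisfying (b) is $2n+1$.*

*Proof.* Theorem 4.3 shows that (b) implies (a). Assume (a). An accepted step then applies the analytic map
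$$\Psi_\sigma(x)=x-\big(\nabla F(x)^\top\nabla F(x)+\sigma I\big)^{-1}\nabla\Phi(x).$$
The iterates stay in a compact level set. For large $\sigma$, uniformly on that set, we have $\|s\|\le1$ and $\Phi(x+s)\le\phi(s)$. Hence only finitely many steps are rejected, and the weight is eventually a constant $\sigma$. From then on, for some $c>0$,
$$\Phi(x_k)-\Phi(x_{k+1})\ge\frac{\eta_1\sigma}2\|s_k\|^2\ge c\|\nabla\Phi(x_k)\|\,\|x_{k+1}-x_k\|.$$
By [14, Theorem 3.2], a bounded sequence converges if an analytic function decreases along it by at least the last expression, and stays constant only when the iterate does. The limit is a fixed point of $\Psi_\sigma$, so it is a root or a strict saddle. At a strict saddle,
$$\Psi_\sigma'=I-(\nabla F^\top\nabla F+\sigma I)^{-1}\nabla^2\Phi$$
has an eigenvalue greater than $1$.

The rational function $\sigma\mapsto\det\Psi_\sigma'(0)$ tends to $1$ at infinity, so it has finitely many zeros. Exclude the countably many $\sigma_0$ for which some $\gamma_1^j\sigma_0$ is a zero. By analyticity, each map $\Psi_{\gamma_1^j\sigma_0}$ then has an invertible derivative almost everywhere. By the inverse function theorem, preimages of null sets under these maps are null.

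We now use [8, Theorem 2]: if a $C^1$ map has an invertible derivative almost everywhere, then only a null set of points converges under iteration to fixed points having an eigenvalue of modulus greater than $1$. Any $x_0$ whose run converges to a strict saddle is carried into one of these null sets by a finite composition of the maps $\Psi_{\gamma_1^j\sigma_0}$. There are countably many such compositions, so (b) follows.

The last assertion follows from Lemma 3.1 and the exactness of central differences. □

Our examples are ill-conditioned, and the density of $\Omega$ may be small. We do not claim that $n=6$ is the smallest possible dimension. The lower bound concerns fixed patterns and does not cover randomly rotated or history-dependent sampling sets. For $p=3$, we have shown that exactness is necessary for almost-everywhere saddle avoidance and that it removes these attractors. We have not shown that it is sufficient on all systems.
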